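# Chosen Data, Faster Training: the exact compute saved by repeating the right samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Edelman, Goel and Liu (2026) observe that repeating a small random dataset can save training compute, and that tuning the large-data baseline often removes the saving. We ask whether some saving survives all tuning when the learner may *choose* what to repeat. For Gaussian single-index models, we determine the optimal compute, with its leading constant, over mini-batch gradient methods with arbitrary adaptive batches. Polynomial links fall into three classes. Monotone links admit no saving. Links that are neither monotone nor even admit a constant-factor saving at high accuracy. For even links, the optimal compute is $(1+o(1))\,d\log d/(4(\log\log d)^2)$, whereas fresh or randomly repeated data requires $\Omega(d\log d)$.

## 1 Introduction

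A fresh sample is usually thought to be worth at least as much as one the model has already seen. Liu et al. (2026) document many exceptions, in which cycling through a small dataset reaches a target accuracy with less *compute*, measured as steps times batch size. They call this the *small-vs-large gap*. They trace it to the relative growth of the layers, and find that it narrows or disappears once initialization scales and learning rates are tuned.

Their repeated sets are drawn at random. After one visit, however, a learner knows a sample's label and its own prediction, and could use both to decide whether to return. This suggests a question:

> *If the learner chooses what to repeat, is there a gap that no tuning can close, and how large is it?*

Choosing has a price, because every sample that is inspected and discarded also counts toward compute.

We answer the question for single-index models, one of the main tasks of Liu et al. Both sides of the comparison may use any loss and any optimizer. Our contributions are as follows.

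- **We determine the optimal compute when the label is informative about the mean of the index.** It is $d$ times the value of a linear program over replay rules for a single sample (Theorem 1).
- **We characterize when repetition helps.** It helps exactly when revisiting some old sample is more informative than visiting a fresh one (Theorem 2). This never happens in linear regression. It does happen for halfspaces and for the link $\mathrm{He}_3$ used by Liu et al. (Corollary 3).
- **We show that the gap is unbounded for even links, and find the sharp threshold** (Theorem 4). An optimal method screens the labels, runs many epochs on a vanishing fraction of the data, and finishes on fresh samples.

Section 5 explains the mechanism, and Appendix A contains the full proofs.

## 2 Related work

Reusing a batch can transform the labels implicitly and thereby speed up single-index learning (Dandi et al., 2024; Arnaboldi et al., 2024; Lee et al., 2024). A one-pass method obtains the same benefit by changing its loss. For quadratic links, online SGD uses about $d\log d$ samples (Ben Arous et al., 2021; Tan and Vershynin, 2023). Kovačević et al. (2026) show that full-batch descent with a truncated quadratic needs only $O(d)$ samples and $O(\log d)$ steps, which is again $O(d\log d)$ compute. We know of no earlier method with $o(d\log d)$ compute.

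The closest lower bounds are those of Celentano et al. (2020) and Montanari and Wu (2022). They prove that Bayes approximate message passing (AMP) is optimal among Lipschitz first-order methods with a constant number of full-batch steps. Simchowitz et al. (2018) prove a logarithmic lower bound for PCA with adaptive matrix-vector products. Optimal online learning curves go back to Kinouchi and Caticha (1992), and Manoel et al. (2017) treat mini-batches. Rossetti et al. (2024) analyze AMP for spiked matrices with partial updates on a prescribed schedule. Our bounds for data-independent batches are in the spirit of these works and serve as a baseline. Our main results concern batches that depend on the data.

Keeping samples with extreme labels is a known way to initialize phase retrieval (Wang et al., 2018; see also Mondelli and Montanari, 2018). Data pruning (Sorscher et al., 2022; Kolossov et al., 2024) studies error against the number of retained samples, and prioritized replay (Schaul et al., 2016) is a widely used heuristic. We optimize over all selection strategies and charge for the screening as well as the replay.

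Our proofs use Gaussian conditioning (Bolthausen, 2014; Bayati and Montanari, 2011), the orthogonalization viewpoint of Montanari and Wu, and a Lagrangian relaxation in the style of Whittle (1988). The algorithm behind Theorem 1 is an incremental form of generalized AMP (Rangan, 2011).

## 3 Setup

**Task.** The direction $\theta$ is uniform on the unit sphere of $\mathbb R^d$. Samples are independent, with $x_s\sim\mathcal N(0,I_d)$, index $z_s=\langle\theta,x_s\rangle$, and label $y_s\sim P(\cdot\mid z_s)$. The label law is fixed and known. A *link* $\phi$ means $y=\phi(z)$. We write "w.h.p." for probability $1-o(1)$ as $d\to\infty$.

**Learners.** A learner of width $m$ takes $K$ steps. Step $k$ has two parts.

1. It picks a batch $S_k$ of old or new indices and vectors $w_1,\dots,w_m$. It observes $y_s$ and $\langle w_i,x_s\rangle$ for $s\in S_k$. We call this a *visit* to each $s\in S_k$.
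2. It picks $m$ coefficient vectors $c\in\mathbb R^{S_k}$, and for each observes the gradient
$$\sum_{s\in S_k}c_sx_s+\tau\|c\|\,\xi,\qquad \xi\sim\mathcal N(0,I_d)\text{ fresh}.\tag{1}$$

Finally it outputs a unit vector $\hat w$. Every choice may be an arbitrary measurable function of past observations and private coins. Its compute $T$ is a deterministic bound on $\sum_k|S_k|$.

This covers any network that accesses its input through $m$ linear units, with any upper layers, loss, initialization and first-order optimizer. The noise level is $\tau=d^{-A}$ for an arbitrary constant $A\ge1$, and models finite precision. Our algorithms also work without it.

The lower bounds restrict $mK$. Some restriction is necessary, since with $mK\gg d$ a learner can copy $\Theta(d)$ samples through single-sample gradients and process them offline.

**Data reuse strategies.** A learner is *blind* if its batches depend only on its coins. One-pass, multi-epoch and full-batch training are blind, as are multi-phase schedules with preset sizes and durations.

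**The value of one sample.** We describe a squared overlap $q$ by the signal-to-noise ratio (SNR) $\gamma=q/(1-q)$. Let $H$ be a standard Brownian motion on $[0,1]$, let $z=H(1)$, and draw $y\sim P(\cdot\mid z)$. Define the prediction, residual and score at SNR $\gamma$ by
$$h(\gamma)=H\Big(\frac{\gamma}{1+\gamma}\Big),\qquad r(\gamma)=(1+\gamma)(z-h(\gamma)),\qquad g(\gamma)=\mathbb E[r(\gamma)\mid y,h(\gamma)].$$
Comparing covariances shows that
$$r(\gamma)=z-B(\gamma),\qquad (1+\gamma)h(\gamma)=\gamma z+B(\gamma),\tag{2}$$
where $B$ is a standard Brownian motion independent of $(z,y)$.

Let $\mathcal F_\gamma$ be generated by $y$ and by $h$ on $[0,\gamma]$. Then $g(\gamma)=\mathbb E[r(\gamma'')\mid\mathcal F_\gamma]$ for every $\gamma''\ge\gamma$, so $g$ is a continuous martingale. For $\gamma'<\gamma$, define the *fresh gain* and the *replay gain* by
$$I(\gamma)=\mathbb E\,g(\gamma)^2,\qquad R(\gamma',\gamma)=\operatorname{Var}(g(\gamma)\mid\mathcal F_{\gamma'}).$$
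The function $I$ is continuous, nondecreasing and at most $1+\gamma$. The replay gain is a function of $y$ and $h(\gamma')$, and is continuous in $L^1$ in both arguments.

## 4 A small-vs-large gap survives optimal tuning

### 4.1 Linear compute: the best way to repeat

Suppose $\mathbb E[z\mid y]\not\equiv0$, or equivalently $I(0)>0$.

A *replay rule* visits one sample at an increasing sequence of SNRs from a fixed finite set. The first SNR is independent of the sample. Whether and when to return may depend on $y$, on the values of $h$ at earlier visits, and on coins. Let $G(\gamma)$ be the expected squared score at the last visit in $[0,\gamma]$, counting zero if there is none. For a target $\gamma_\star\in(0,\infty)$, set
$$\mathsf T_{\rm sel}=\inf\big\{\alpha\,\mathbb E[\#\text{visits}]:\ \alpha G(\gamma)\ge\gamma\ \text{ for all }\gamma\le\gamma_\star\big\},\qquad \mathsf T_{\rm fresh}=\int_0^{\gamma_\star}\frac{d\gamma}{I(\gamma)}.$$
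The infimum is over rules and masses $\alpha>0$.

**Theorem 1 (Optimal compute).** *Assume $I(0)>0$ and fix $\varepsilon>0$. Say that a learner succeeds if $\langle\hat w,\theta\rangle^2\ge\gamma_\star/(1+\gamma_\star)$.*

*(a) Some learner with $m=1$, $K=O(1)$ and $T\le(\mathsf T_{\rm sel}+\varepsilon)d$ succeeds w.h.p. So does a one-pass learner with $m=1$, $K=O(1)$ and $T\le(\mathsf T_{\rm fresh}+\varepsilon)d$.*

*(b) Every learner with $mK\le d^{0.9}$ and $T\le(\mathsf T_{\rm sel}-\varepsilon)d$ fails w.h.p.*

*(c) Every blind learner with $mK\le d^{0.9}$ and $T\le(\mathsf T_{\rm fresh}-\varepsilon)d$ fails w.h.p.*

Thus $\mathsf T_{\rm fresh}/\mathsf T_{\rm sel}$ is the gap left after optimal tuning. One can decide whether it exceeds one without solving the program.

**Theorem 2 (When repetition helps).** *Assume $I(0)>0$. Then $\mathsf T_{\rm sel}<\mathsf T_{\rm fresh}$ if and only if*
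$$\Pr[R(\gamma',\gamma)>I(\gamma)]>0\quad\text{for some }0\le\gamma'<\gamma<\gamma_\star.$$

**Corollary 3.** *There is no gap, at any target, for linear regression with Gaussian noise or for a strictly monotone link. There is a gap at every sufficiently large target for $y=\operatorname{sign}(z)$, and for every polynomial link that is neither monotone nor even.*

### 4.2 Symmetric labels: the gap is unbounded

Now suppose $\mathbb E[z\mid y]=0$. Put
$$\psi(y)=\mathbb E[z^2-1\mid y],\qquad\kappa=\mathbb E\psi^2,$$
and assume $\kappa>0$.

**Theorem 4 (Sharp threshold for symmetric labels).** *For a nonconstant even polynomial link, let $\Lambda=2\log\log d$. For a label law with bounded $\psi$, let $\Lambda=\operatorname{ess\,sup}|\psi|$. Fix $\varepsilon>0$. The following limits hold in probability.*

*(a) Some learner with $m=1$, $K=O(\log d)$ and $T\le(1+\varepsilon)\,d\log d/\Lambda^2$ has $|\langle\hat w,\theta\rangle|\to1$.*

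*(b) Every learner with $mK=d^{o(1)}$ and $T\le(1-\varepsilon)\,d\log d/\Lambda^2$ has $\langle\hat w,\theta\rangle\to0$.*

*(c) Every blind learner with $mK=d^{o(1)}$ and $T\le(1-\varepsilon)\,d\log d/\kappa$ has $\langle\hat w,\theta\rangle\to0$.*

For $\mathrm{He}_2$ we have $\kappa=2$, so selection saves a factor of at least $(2-o(1))(\log\log d)^2$. The proof also gives (b) with $\Lambda=2\log\log d$ for *every* label law with $\mathbb E[z\mid y]=0$. Even polynomials therefore attain a universal speed limit.

## 5 Unpacking the gain from selection

**A revisit replaces a sample's contribution.** At any time, the SNR available to a learner satisfies, up to small errors,
$$\gamma\le\frac1d\sum_s g_s(\text{SNR at the last visit to }s)^2.\tag{3}$$
A fresh sample adds $I(\gamma)$ to the sum on average. A revisit replaces an old term and adds $R(\gamma',\gamma)$ on average. Since $\mathbb ER(\gamma',\gamma)=I(\gamma)-I(\gamma')$, a random revisit is never the better choice. But $R$ is known *before* the revisit, so the learner can return only where it is large.

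**Proof sketch.** We first represent the run exactly, using one Brownian motion per sample. In this representation the gradients carry only a small number of additional real-valued messages between samples. Fixing those messages leaves a process that probes independent samples, for which (3) holds with overwhelming probability. A union bound over the messages transfers (3) to the true run. Duality then reduces the scheduling problem to a single sample, and incremental AMP attains the resulting bound.

**Where $(\log\log d)^2$ comes from.** For symmetric labels and small $\gamma$, we have $g(\gamma)\approx\psi(y)B(\gamma)$. A visit therefore raises $\log\gamma$ by at most about $\psi(y)^2/d$, while $\log\gamma$ must rise by $\log d$. A pool of nearly $d\log d$ samples contains about $d$ samples with $z^2\approx2\log\log d$. More extreme samples are too rare to sustain growth, because each appears only once in (3).

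## 6 Discussions

Tuning can make up for any advantage of random repetition in the regime of Theorem 1, but it cannot always make up for selected repetition. For even links, the small-then-large schedule of Liu et al. is optimal once the small set is chosen by its labels.

**Is non-convexity needed?** Liu et al. hypothesize that a speedup from repetition requires non-convexity. Their hypothesis concerns random subsets, and Corollary 3 shows that it does not extend to selected ones: halfspaces have a gap. Isotropic linear regression with Gaussian noise has none, even with selection.

**What is not covered?** We assume isotropic Gaussian inputs, a single index and a known label law. We do not treat laws for which both $\mathbb E[z\mid y]$ and $\psi$ vanish, and the lower bounds exclude constant batch sizes. The results are asymptotic, and we have not evaluated $\mathsf T_{\rm sel}$ numerically.

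## A Proof details

Number the samples in order of first use, so that only the first $N=T$ matter. Throughout, $N=O(d\log d)$ and $mK\le d^{0.9}$. Constants $C$ do not depend on $d$.

### A.1 An exact Brownian representation

Append to the data matrix one *hidden row* for each noise vector in (1). Call the result $X$, and let $z=X\theta$. After normalization, the $i$-th nonzero gradient is $X^\top\tilde c_i$. Here $\tilde c_i$ consists of a unit vector on the batch and the entry $\tau$ on the $i$-th hidden row.

We maintain subspaces $V$ of weights and $\mathcal U$ of coefficients, both initially zero, with $X^\top\mathcal U\subseteq V$. Set $q=\|P_V\theta\|^2$ and $\gamma=q/(1-q)$. There are two operations.

- A *forward operation* adds a unit vector $e\perp V$ to $V$. We use these to bring the weight vectors into $V$ before each batch is read, and to bring $\hat w$ into $V$ at the end. Hence $\langle\hat w,\theta\rangle^2\le q$ at the end.
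- A *backward operation* processes a gradient. Let $c$ be the normalized component of $\tilde c_i$ orthogonal to $\mathcal U$, and let $b=P_V^\perp X^\top c$. Add $c$ to $\mathcal U$ and $e=b/\|b\|$ to $V$.

**Lemma 1.** *The run can be realized using independent copies $(y_s,H_s)$ of the single-sample process, one per row, and independent randomness $\omega$, so that $H(1)=z$ and the following hold.*

1. *At all times, $XP_V\theta=h(\gamma)+(1-q)P_{\mathcal U}\,r(\gamma)$.*
2. *A forward operation multiplies $1+\gamma$ by $1/(1-\beta^2)$, where $\beta$ is a coordinate of a uniform unit vector in $V^\perp$. A backward operation adds $\langle c,r(\gamma)\rangle^2/\chi^2$ to $\gamma$, where $\chi^2$ is chi-square with $\dim V^\perp-1$ degrees of freedom, and $\langle\theta,e\rangle$ has the sign of $\langle c,r(\gamma)\rangle$. These variables $\beta,\chi$ are drawn from $\omega$.*
3. *The past of the run is determined by $\omega$, the labels, and $r$ on $[0,\gamma]$.*
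4. *The learner's observations and the values of $\gamma$ can be computed from $\omega$, from $y_s$ and $h_s|_{[0,\gamma]}$ at each visit, and from the scalar paths $\langle\tilde c_i,H(\cdot)\rangle$ of the gradients requested so far.*

*Proof.* Let $u=P_V^\perp\theta/\sqrt{1-q}$. We maintain the following invariant, conditionally on $z$, the labels, $H|_{[0,q]}$ and the past operations:

- $u$ is uniform on the unit sphere of $V^\perp$;
- $\sqrt{1-q}\,Xu=P_{\mathcal U}^\perp(z-H(q))$;
- on the orthogonal complement of $V$ and $u$, the matrix $X$ is $P_{\mathcal U}^\perp$ times a standard Gaussian matrix.

This holds initially, and its second clause is part 1.

In a forward operation, $\beta=\langle u,e\rangle$ has the stated law. In a backward operation,
$$b=\sqrt{1-q}\,\langle c,r(\gamma)\rangle\,u+\chi u',$$
with $u'$ uniform among unit vectors orthogonal to $V$ and $u$. Then $e$ is uniform in $V^\perp$ and independent of $\chi$, so it too can be drawn from $\omega$. In this case put $\beta=\langle u,e\rangle=\sqrt{1-q}\,\langle c,r(\gamma)\rangle/\|b\|$. It is almost surely nonzero because $c$ involves a new hidden row.

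In both cases $e=\beta u+\sqrt{1-\beta^2}\,u'$ for a unit vector $u'\perp V,u$, and the new overlap is $q'=q+(1-q)\beta^2$. This gives part 2.

Let $\mathcal U'$ be the updated subspace. By the invariant,
$$P_{\mathcal U'}^\perp Xe=P_{\mathcal U'}^\perp\Big[\beta\,\frac{z-H(q)}{\sqrt{1-q}}+\sqrt{1-\beta^2}\,\xi\Big]$$
for a fresh standard Gaussian $\xi$. The bracket has exactly the conditional law of the Brownian bridge increment $H(q')-H(q)$ divided by $\langle\theta,e\rangle=\beta\sqrt{1-q}$. We may therefore couple them so that
$$Xe=\|b\|\,c+P_{\mathcal U'}^\perp\,\frac{H(q')-H(q)}{\langle\theta,e\rangle},\tag{4}$$
where the first term is absent in a forward operation.

Subtracting $\langle\theta,e\rangle Xe$ from $\sqrt{1-q}\,Xu$ cancels the component along $c$ and leaves $P_{\mathcal U'}^\perp(z-H(q'))$. The new $u$ is uniform by rotation invariance, and together with $e$ it spans the same plane as $u,u'$. Off this plane and $V$, the Gaussian matrix is unconditioned, except that its $c$-component vanishes after a backward operation. The invariant is thus restored.

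Part 3 follows from the construction. For part 4, equation (4) computes the visited entries of $Xe$ for every basis vector $e$ of $V$. It also computes $\langle c,Xe\rangle$ for each later $c$, and hence $P_VX^\top c$. Together with $b$ and the earlier gradients, this determines $X^\top\tilde c_i$. ∎

### A.2 The SNR is bounded by the sum of squared scores

Fix levels $0=\gamma_0<\gamma_1<\dots<\gamma_L\le C$, with $L=O(\log d)$. A visit has *level $j$* if $\gamma_{j-1}\le\gamma<\gamma_j$ when it occurs. Stop the run once $\gamma\ge\gamma_L$.

The *data* are $(y_s,z_s,h_s(\gamma_1),\dots,h_s(\gamma_L))$ for $s\le N$. The *trace* is the sequence of visits, levels, subspaces $\mathcal U$ and values of $\gamma$.

A *probing process* is a randomized procedure that produces such a trace, with at most $T$ visits, nondecreasing $\gamma$, and $\dim\mathcal U\le mK$. Its only access to the data is that a level-$j$ visit to $s$ reveals $y_s,h_s(\gamma_1),\dots,h_s(\gamma_j)$.

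Put $M=mK(L+1)$ and $D=(A+3)M\log d$.

**Lemma 2 (Transfer).** *If an event determined by the data and the trace has probability at most $e^{-D}$ for every probing process, then it has probability $o(1)$ in the true run.*

*Proof.* Split each $H_s$ into its $L+1$ standardized increments over the intervals cut out by the levels, and the independent Brownian bridges within those intervals. For this proof, add all the bridges to $\omega$.

The path $\langle\tilde c_i,H\rangle$ is then determined by $\omega$ and the $L+1$ inner products of $\tilde c_i$ with the increment vectors. Collect these numbers in $a\in\mathbb R^M$, padding with independent standard Gaussians if necessary. By Lemma 1(4), substituting any fixed value of $a$ defines a probing process, which halts if a formula is undefined.

Each unpadded coordinate of the true $a$ contains $\tau$ times a fresh standard Gaussian from a hidden row. So, given the data and $\omega$, its joint density is at most $\tau^{-M}$. Also $\|a\|_\infty\le d$ w.h.p., by Cauchy–Schwarz. Integrating over $a$ bounds the probability by $o(1)+(2d/\tau)^Me^{-D}=o(1)$. ∎

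When $\gamma$ first reaches $\gamma_j$, define $\mathbf g^j_s=g_s(\gamma_i)$, where $i\le j$ is the level of the last visit to $s$. Set $\mathbf g^j_s=0$ on unvisited and hidden rows.

**Lemma 3.** *W.h.p., for every level $\gamma_j$ that is reached,*
$$(1-o(1))\sqrt{d\gamma_j}\le\|\mathbf g^j\|+C\sqrt{D\log d}.$$

*Proof.* W.h.p., every forward operation adds at most $C\log d/d$ to $\gamma$, and every $\chi^2$ equals $(1+o(1))d$.

Let $r^\star=r(\gamma_L)$. By Lemma 1(3) and (2), at each backward operation $\langle c,r^\star-r(\gamma)\rangle$ is conditionally a centered Gaussian with variance at most $\gamma_L$. All these variables are therefore $O(\sqrt{\log d})$ w.h.p. Since the vectors $c$ form an orthonormal basis of $\mathcal U$, Lemma 1(2) gives
$$(1-o(1))\sqrt{d\gamma_j}\le\|P_{\mathcal U}r^\star\|+C\sqrt{mK\log d}.$$

The hidden rows of $r^\star$ have norm $O(\sqrt{mK\log d})$ w.h.p. Let $\bar r$ be $r^\star$ with those rows set to zero and the others clipped to $[-\ell,\ell]$, where $\ell=C\sqrt{\log d}$. Define $\bar{\mathbf g}$ like $\mathbf g^j$, using conditional means of $\bar r$ in place of $r^\star$. For large $C$, w.h.p. nothing is clipped. By Markov's inequality, w.h.p. the two conditional means also differ by at most $1/d$ at every row and level.

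It remains to bound $\|P_{\mathcal U}(\bar r-\bar{\mathbf g})\|$. In a probing process, condition on its coins and on everything it has seen. Then $\mathcal U$ is fixed, and the entries of $\bar r-\bar{\mathbf g}$ are independent and centered. Hoeffding's lemma gives
$$\mathbb E\,e^{\langle v,\bar r-\bar{\mathbf g}\rangle}\le e^{\ell^2\|v\|^2/2}.$$
Averaging over $v\sim\mathcal N(0,P_{\mathcal U}/(2\ell^2))$ yields
$$\mathbb E\exp\big(\|P_{\mathcal U}(\bar r-\bar{\mathbf g})\|^2/(4\ell^2)\big)\le2^{mK/2}.$$
Thus the squared norm is at most $4\ell^2(D+mK+\log L)$ for all $j$, except with probability $e^{-D}$. Lemma 2 finishes the proof. ∎

### A.3 Proof of Theorem 1

**Part (b).** Take $\gamma_j=j\Delta$ with $\Delta=\gamma_\star/L$ and $L$ a large constant. Let $\mathsf T_L$ be the infimum of $\alpha\,\mathbb E[\#\text{visits}]$ over rules on $\{\gamma_1,\dots,\gamma_L\}$ satisfying $\alpha G(\gamma_j)\ge\gamma_j$ for all $j$. Adding a mass $\Delta/I(0)$ of samples visited only at SNR $0$ makes such a rule feasible for every $\gamma\le\gamma_\star$. Hence
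$$\mathsf T_{\rm sel}\le\mathsf T_L+\Delta/I(0).$$

The vectors $\alpha(\mathbb E[\#\text{visits}],G(\gamma_1),\dots,G(\gamma_L))$ form a convex cone, and the constraints are strictly feasible. Lagrange duality gives $\lambda_j\ge0$ with
$$\sum_j\lambda_j\gamma_j=\mathsf T_L,\qquad\sum_j\lambda_jG(\gamma_j)\le\mathbb E[\#\text{visits}]\quad\text{for every rule on the grid}.\tag{5}$$

Let $f=\min(g^2,C\log d)$. W.h.p. this truncation is inactive at every row and level, since $g$ is a conditional mean of a Gaussian. Assign to a level-$i$ visit the profit
$$\Big(\sum_{j\ge i}\lambda_j\Big)(f_{\rm new}-f_{\rm old})-1,$$
with $f_{\rm old}=0$ on a first visit. The total profit of a sample is $\sum_j\lambda_jf(\text{last visit of level}\le j)-\#\text{visits}$. By (5), every rule has nonpositive expected profit.

For a sample last visited at level $i$, let $\pi_i(y,h(\gamma_i))$ be its optimal expected future profit, defined by backward induction with the option of never returning. Set $\pi=0$ for an unseen sample. Then $0\le\pi\le C\log d$.

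In any probing process, the accumulated profit plus $\sum_s\pi_s$ is a supermartingale. This follows from the Bellman equation for revisits and from (5) for first visits. It starts at zero and has $O(d)$ increments of size $O(\log d)$. By Azuma's inequality, the profit exceeds $\varepsilon d/3$ with probability $e^{-\Omega(d/\log^2d)}\le e^{-D}$. By Lemma 2, the true profit is at most $\varepsilon d/3$ w.h.p.

If the learner succeeds, all levels are reached. By Lemma 3, its profit is then at least
$$\sum_j\lambda_j\|\mathbf g^j\|^2-T\ge(\mathsf T_L-o(1))d-T.$$
Choosing $\Delta<\varepsilon I(0)/3$ proves (b).

**Part (c).** Use the same levels, and fix $\eta>0$. Blind batches are independent of the data. Chernoff's bound for $f$ therefore gives, w.h.p. for all $k$ and $j$,
$$\sum_{s\in S_k}g_s(\gamma_j)^2\le(1+\eta)|S_k|I(\gamma_j)+C\log^2d.$$
Let $T_i$ count the visits of level $i$. On success, Lemma 3 implies $(1+\eta)\sum_{i\le j}T_iI(\gamma_i)\ge d\gamma_j-o(d)$ for each $j$. Since $1/I$ is nonincreasing, summation by parts gives
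$$(1+\eta)T\ge d\sum_j\frac{\Delta}{I(\gamma_j)}-o(d).$$
Let $L\to\infty$ and $\eta\to0$.

**Part (a).** Take a nearly optimal rule on $0=t_0<\dots<t_n$, and put $t_{n+1}=\gamma_\star$. After increasing $\alpha$ slightly, we have $\alpha G(t_k)>t_{k+1}$ for every $k\le n$.

*An ideal process for one sample.* Start with $g^{(0)}=0$ and $\Gamma_0=0$. At step $k$, if the rule calls for a visit at $t_k$, reveal $y$ and $h(\Gamma_k)$ and set $g^{(k+1)}=g(\Gamma_k)$. Otherwise keep the old score. Put
$$\Gamma_{k+1}=\alpha\,\mathbb E(g^{(k+1)})^2.$$

Inductively $\Gamma_k\ge t_k$. The value $h(t_k)$ needed by the rule can thus be sampled, using coins, from the Brownian bridge between known values. The event that a visit is the latest one so far depends only on what the rule knew at that visit. Since $g^2$ is a submartingale, it follows that $\Gamma_{k+1}\ge\alpha G(t_k)>t_{k+1}$.

For every $\gamma\ge\Gamma_k$, the score $g^{(k+1)}$ is the conditional mean of $r(\gamma)$ given the sample's history. Hence the increments $\delta_k=g^{(k+1)}-g^{(k)}$ are orthogonal, and
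$$\alpha\,\mathbb E[\delta_kr(\gamma)]=\alpha\,\mathbb E\delta_k^2=\Gamma_{k+1}-\Gamma_k.\tag{6}$$

*The learner.* Use $\lceil\alpha d\rceil$ samples, and write $Q_k=\Gamma_k/(1+\Gamma_k)$. Start with $w=0$ and stored scores $\hat g=0$. Step $k$ is as follows.

1. Visit the samples selected by the rule, and compute $\hat h_s=\langle w,x_s\rangle-(1-Q_k)\hat g_s$.
2. Update their scores, using $\hat h_s$ in place of $h_s(\Gamma_k)$.
3. If $\Gamma_{k+1}>\Gamma_k$, request the gradient whose coefficients are the changes in $\hat g$. Orthonormalize it against the earlier gradients to obtain $e$, and add $\sqrt{Q_{k+1}-Q_k}\,e$ to $w$.

For vectors indexed by rows, write $\approx$ for a difference of norm $o(\sqrt d)$ in probability. The score and selection functions are implemented through bounded Lipschitz approximations in $L^2$, with indicators rounded. If the Lipschitz constants grow slowly enough with $d$, these functions preserve $\approx$, and each batch differs from the ideal one in $o(d)$ samples.

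We claim that before step $k$, in probability,
$$\gamma\to\Gamma_k,\qquad\|w-P_V\theta\|\to0,\qquad\hat g\approx g^{(k)}\approx P_{\mathcal U}r(\gamma).$$
This is trivial for $k=0$. If it holds at $k$, then Lemma 1(1) and $\|X\|=O(\sqrt d)$ give $Xw-(1-Q_k)\hat g\approx h(\Gamma_k)$. The new stored scores therefore satisfy $\hat g\approx g^{(k+1)}$.

If a gradient is requested, orthogonality of the increments and the law of large numbers show that the new vector $c$ is within $o(1)$ of $\delta_k/\|\delta_k\|$. By (6),
$$\langle c,r(\gamma)\rangle/\sqrt d\to\sqrt{\Gamma_{k+1}-\Gamma_k}$$
whenever $\gamma$ converges to a constant at least $\Gamma_k$. Lemma 1(2) now gives $\gamma\to\Gamma_{k+1}$ and $\langle\theta,e\rangle\to\sqrt{Q_{k+1}-Q_k}$. Applying the same limit to every basis vector of $\mathcal U$ gives $P_{\mathcal U}r(\gamma)\approx\sum_{i\le k}\delta_i=g^{(k+1)}$. This proves the claim.

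The output $w/\|w\|$ has limiting SNR $\Gamma_{n+1}>\gamma_\star$. The number of visits is $(\alpha\,\mathbb E[\#\text{visits}]+o(1))d$ w.h.p., and we halt if it exceeds the budget.

For one pass, visit a mass $(t_{k+1}-t_k)/I(t_k)$ of samples once at each $t_k$. This is feasible, and its cost tends to $\mathsf T_{\rm fresh}$ as the grid is refined. ∎

### A.4 Proofs of Theorem 2 and Corollary 3

*Proof of Theorem 2.* The one-pass rules show that $\mathsf T_{\rm sel}\le\mathsf T_{\rm fresh}$.

Suppose $R(\gamma',\gamma)\le I(\gamma)$ almost surely for all $\gamma'<\gamma<\gamma_\star$. Each visit at $t<\gamma_\star$ then adds at most $I(t)$ to the expected squared score. If $\nu$ is $\alpha$ times the expected counting measure of visits, feasibility implies $\int_{[0,\gamma]}I\,d\nu\ge\gamma$ for all $\gamma<\gamma_\star$. Integration by parts against the nonincreasing function $1/I$ shows that $\nu$ has mass at least $\mathsf T_{\rm fresh}$.

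Conversely, suppose the inequality fails at $(\gamma',\gamma)$. By $L^1$ continuity, there are $\eta,p>0$ and an interval of values $t<\gamma$ on which
$$\Pr[R(t,\gamma)\ge(1+\eta)I(\gamma)]\ge p.$$
Start from a fine one-pass rule. Among the samples first visited in this interval, choose a small fixed mass $\mu$ satisfying the displayed event, and replay them at $\gamma$.

This costs $\mu$ and increases $\alpha G$ by at least $x=(1+\eta)\mu I(\gamma)$ from $\gamma$ onward. Up to one grid cell, we may then delete the fresh samples scheduled in $[\gamma,\gamma+x]$. As the mesh tends to zero, the net saving is at least $x/I(\gamma+x)-\mu$, which is positive for small $\mu$. ∎

*Proof of Corollary 3.* In linear regression all variables are jointly Gaussian. So $R$ is deterministic and equals $I(\gamma)-I(\gamma')\le I(\gamma)$. A strictly monotone link is equivalent to the noiseless linear case.

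Next let $\phi$ be a polynomial that is neither even nor monotone, with positive leading coefficient. For large $t$, the event $\{y>t\}$ is a half-line or a union of two half-lines in $z$. It cannot be symmetric for all large $t$, since $\phi$ is not even. Hence $\mathbb E[z;\,y>t]\ne0$ for some $t$, and $I(0)>0$.

Write $v(\gamma)=\operatorname{Var}(z\mid\mathcal F_\gamma)$. The law of total variance gives
$$R(\gamma',\gamma)=(1+\gamma')^2v(\gamma')+\gamma-\gamma'-(1+\gamma)^2\,\mathbb E[v(\gamma)\mid\mathcal F_{\gamma'}].$$
Given $y$, the index lies in a finite set. Rounding $h(\gamma)$ to that set errs with probability exponentially small in $\gamma$, so the last term tends to zero as $\gamma\to\infty$. Since $I(\gamma)\le1+\gamma$, it suffices to find $\gamma'$ for which $(1+\gamma')v(\gamma')>1$ with positive probability.

For some $\delta>0$, with positive probability the law of $z$ given $y$ has at least two atoms, all $\delta$-separated. For $\gamma'>0$, the posterior mean moves continuously between the extreme atoms as $h(\gamma')$ ranges over $\mathbb R$. On an open interval it is at least $\delta/3$ from every atom, and there $v(\gamma')\ge\delta^2/9$. Take $\gamma'>9/\delta^2$.

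Finally let $y=\operatorname{sign}(z)$, and let $\Phi$ be the normal distribution function. With $u=\sqrt{1+\gamma}\,h(\gamma)\sim\mathcal N(0,\gamma)$,
$$g(\gamma)=\sqrt{1+\gamma}\;\frac{y\,\Phi'(u)}{\Phi(yu)},\qquad I(\gamma)=(1+\gamma)\,\mathbb E\frac{\Phi'(u)^2}{\Phi(u)\Phi(-u)}=O(\sqrt{1+\gamma}).$$
If $1+\gamma=2(1+\gamma')$, Brownian scaling gives $R=(1+\gamma')F\big(y\sqrt{1+\gamma'}\,h(\gamma')\big)$ for a fixed positive function $F$. The argument of $F$ has an everywhere positive density. So for large $\gamma'$, we have $R>I(\gamma)$ with positive probability. ∎

### A.5 Proof of Theorem 4: lower bounds

Fix a small $\eta>0$. Take levels $\gamma_j=d^{-1+\eta}(1+\eta)^{j-1}$, up to the last one below $d^{-\eta}$. Then
$$L=\frac{(1-2\eta+o(1))\log d}{\log(1+\eta)}.$$
It suffices to show that w.h.p. $\gamma_L$ is not reached. Since $D=d^{o(1)}$, the error term in Lemma 3 is $o(\sqrt{d\gamma_j})$.

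**Step 1: linearize the score.** Write $\psi_s=\psi(y_s)$ and $\zeta=(1+\gamma)h_s(\gamma)$. W.h.p., at every row and level,
$$\mathbb E[e^{z^2/4}\mid y_s]\le d^2,\qquad|z_s|\le C\sqrt{\log d},\qquad|\zeta|\le C\sqrt{\gamma\log d}.$$
By (2), the posterior of $z$ is its law given $y_s$, reweighted by $e^{\zeta z-\gamma z^2/2}$. The displayed bounds imply $\mathbb E[|z|^ke^{|\zeta z|}\mid y_s]\le C_k\log^{k/2}d$ for each fixed $k$.

Expanding the exponential and using $\mathbb E[z\mid y]=0$, the posterior mean is $(1+\psi_s)\zeta+O(\gamma\log^Cd)$. Hence
$$g_s(\gamma)=\psi_sB_s(\gamma)+O(\gamma\log^Cd).$$
The squared errors in $\mathbf g^j$ sum to at most $N\gamma_j^2\log^Cd=o(d\gamma_j)$.

**Step 2: discard very rare labels.** For part (b) with $\Lambda=2\log\log d$, call a sample *heavy* if $\psi_s>(1+\eta)\Lambda$. In the other cases no sample is heavy.

Jensen's inequality gives $\mathbb Ee^{t\psi}<\infty$ for $t<1/2$. Therefore $\mathbb E[\psi^2;\text{heavy}]=o(1/\log d)$. By Doob's inequality, the sum
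$$\sum_{s\text{ heavy}}\psi_s^2\max_{i\le j}B_s(\gamma_i)^2$$
has mean $o(d\gamma_j)$ and variance $O(N\gamma_j^2)$. It is thus $o(d\gamma_j)$ w.h.p., simultaneously for all $j$.

**Step 3: charge the remaining visits.** Let $Y_s=\psi_sB_s(\gamma_i)$, where $i$ is the level of the last visit, and let $Y_s=0$ before any visit. Consider a probing process and condition on all $(z_s,y_s)$. A level-$j$ visit adds to $Y_s$ a fresh centered Gaussian $\xi$ with variance $v\le\psi_s^2\gamma_j$.

If $|Y_s|\le1$ and $v\le1$, then for $\lambda=\eta/6$,
$$\mathbb Ee^{\lambda(2Y_s\xi+\xi^2)}=(1-2\lambda v)^{-1/2}\exp\Big(\frac{2\lambda^2Y_s^2v}{1-2\lambda v}\Big)\le e^{\lambda(1+\eta)v}.$$
Stop if either condition fails, which does not happen on the event of Step 1. Summing over non-heavy samples and their visits, $\exp\big(\lambda(\sum Y_s^2-(1+\eta)\sum v)\big)$ is a supermartingale. The maximal inequality and Lemma 2 show that, w.h.p. throughout the true run,
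$$\sum Y_s^2\le(1+\eta)\sum v+D/\lambda.$$

**Step 4: sum over levels.** Let $A_i$ be the sum of $\psi_s^2$ over level-$i$ visits to non-heavy samples. If $\gamma_L$ is reached, Lemma 3 and Steps 1–3 give
$$d\gamma_j\le(1+2\eta)\sum_{i\le j}A_i\gamma_i\qquad(1\le j\le L).$$
Divide by $\gamma_j$ and sum over $j$, using $\sum_{j\ge i}\gamma_i/\gamma_j\le(1+\eta)/\eta$. We obtain
$$\sum_iA_i\ge(1-O(\eta))\,d\log d.\tag{7}$$

In (b), the left side is at most $(1+\eta)^2\Lambda^2T$.

In (c), it is at most $\sum_sn_s\psi_s^2$, where the visit counts $n_s\le K$ are independent of the labels. Given the counts, this sum has mean at most $\kappa T$ and variance $O(KT)$. It is therefore at most $\kappa T+o(d)$ w.h.p.

For small $\eta$, both bounds contradict (7). ∎

### A.6 Proof of Theorem 4: the algorithm

Fix a small $\eta>0$ and let $J=\lceil(\log\log d)^5\rceil$. Note that $\log d=e^{o(J)}$ and $e^{O(J)}=d^{o(1)}$.

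**Phase 1 (screening).** We choose a label event $\mathcal A$ of probability $p$, and put $\Psi=\mathbb E[z^2-1\mid\mathcal A]$.

- For bounded $\psi$, take a fixed event with $|\Psi|\ge(1-\eta)\Lambda$.
- For an even polynomial, $\{z^2\ge t\}$ is a label event when $t$ is large. Choose $t$ so that $p=(\log\log d)^6/\log d$. Then $\Psi=(2+o(1))\log\log d$.

Let $n=\eta d/\Psi^2$, adjusting $\eta$ by $o(1)$ to make $n$ an integer. Visit $\lceil2Jn/p\rceil$ fresh samples, at cost $o(d\log d/\Psi^2)$. W.h.p. at least $Jn$ of them lie in $\mathcal A$. Split the first $Jn$ of these into $J$ independent batches.

**Phase 2 (repetition).** Put $a=\Psi/d$ and $\rho=1+\eta$, and start from $w_0\sim\mathcal N(0,I_d)$. Cycle through the batches, writing $X_t$ for the one used at step $t$, and update
$$w_t=w_{t-1}+a(X_t^\top X_t-nI)w_{t-1},\qquad t\le t_\star=\Big\lceil\frac{(1+\eta)\log d}{\log\rho}\Big\rceil.$$
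This is SGD for a quadratic neuron with the correlation loss and a constant label, plus a multiple of $w$. Its cost is $nt_\star=(1+O(\eta))\,d\log d/\Psi^2$. We first analyze it without gradient noise.

Write $X_t=z_t\theta^\top+Z_t$, where $Z_t$ is standard Gaussian on $\theta^\perp$ and independent of $z_t$. Decompose $w_t=\mu_t\theta+v_t$ with $v_t\perp\theta$. Then
$$\mu_t=m_t\mu_{t-1}+\langle\xi_t,v_{t-1}\rangle,\qquad v_t=E_tv_{t-1}+\xi_t\mu_{t-1},\tag{8}$$
where
$$m_t=1+a(\|z_t\|^2-n),\qquad\xi_t=aZ_t^\top z_t,\qquad E_t=I+a(Z_t^\top Z_t-nI).$$
Since $\mathbb E[z^4\mid\mathcal A]\le3/p$, Chebyshev's inequality gives $|m_t-\rho|\le d^{-1/3}$ for all batches w.h.p. Also $\|\xi_t\|\le e^{o(J)}$ w.h.p.

**Lemma 4 (Noise grows at half the rate).** *W.h.p., for all $s\le t$,*
$$\|E_t\cdots E_{s+1}\|\le e^{o(J)}\rho^{(1/2+o(1))(t-s)}.$$

*Proof.* For a fixed unit vector $v\perp\theta$,
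$$\|E_tv\|^2=(1+a(Y-n))^2+a^2YY',$$
where $Y\sim\chi^2_n$ and $Y'\sim\chi^2_{d-2}$ are independent. Put $x=(|\sqrt Y-\sqrt n|+|\sqrt{Y'}-\sqrt d|)/\sqrt d$. Since $a^2nd=\eta$, the triangle inequality gives
$$\|E_tv\|\le\sqrt\rho\,\exp\big(C(1+|\Psi|)(x+x^2)\big).$$
Gaussian concentration gives $\mathbb Ee^{dx^2/16}\le C$.

Within a window of at most $J$ steps, the matrices are independent and rotation invariant. Along the orbit of a fixed vector, the successive variables $x$ are therefore independent. Their squares sum to at most $48$, except with probability $C^Je^{-3d}$.

Take a union bound over a $1/2$-net of size $5^d$ and over the $J^2$ distinct windows. By Cauchy–Schwarz, a product over a window of length $k$ has norm at most
$$2\rho^{k/2}e^{C(1+|\Psi|)\sqrt J}=\rho^{k/2}e^{o(J)}.$$
Longer products split into such windows. ∎

Eliminating $v$ from (8) gives
$$\mu_t=m_t\mu_{t-1}+f_t+\sum_{s<t}k_{t,s}\,\mu_{s-1},$$
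where $f_t=\langle\xi_t,E_{t-1}\cdots E_1v_0\rangle$ and $k_{t,s}=\langle\xi_t,E_{t-1}\cdots E_{s+1}\xi_s\rangle$.

If $t-s<J$, then $\xi_t$ is independent of the other factors of $k_{t,s}$. Given $z_t$, it is Gaussian with coordinate variance $d^{-1+o(1)}$. Hence $|k_{t,s}|\le d^{-1/3}$ w.h.p. If $t-s\ge J$, Lemma 4 gives $|k_{t,s}|\le\rho^{2(t-s)/3}$.

Now put $\nu_t=\mu_t/\rho^t$. In the resulting formula for $\nu_t-\nu_{t-1}$, the absolute values of the coefficients of earlier $\nu$'s, summed over all $t\le t_\star$, total $O(t_\star(d^{-1/3}+\rho^{-J/3}))=o(1)$. Together with (8) and Lemma 4, this shows that for every starting vector,
$$\max_t|\nu_t-\nu_0|\le o(1)|\nu_0|+2\sum_t|f_t|\rho^{-t},\qquad\|v_t\|\le\|E_t\cdots E_1v_0\|+e^{o(J)}\rho^t\max_s|\nu_s|.\tag{9}$$

Let $W$ be the product of all $t_\star$ update matrices. We apply (9) three times.

1. Starting from $\theta$ gives $\theta^\top W\theta=(1+o(1))\rho^{t_\star}$. Given the data, $\langle\theta,Ww_0\rangle$ is thus Gaussian with standard deviation at least $(1-o(1))\rho^{t_\star}$.
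2. Starting from the independent Gaussian $w_0$, Lemma 4 gives $|\nu_0|+\sum_t|f_t|\rho^{-t}\le e^{o(J)}$ w.h.p. The choice of $t_\star$ gives $\|E_{t_\star}\cdots E_1v_0\|\le\rho^{t_\star}$. Hence $\|Ww_0\|\le e^{o(J)}\rho^{t_\star}$.
3. Starting from an arbitrary unit vector at any step shows that every product of $k$ consecutive updates has norm at most $e^{o(J)}\rho^k$. The noise in (1) perturbs step $t$ by at most $\tau d^{o(1)}\|w_{t-1}\|$. It therefore changes the final vector by at most $\tau d^{1/2+o(1)}\rho^{t_\star}$, which is negligible.

So Phase 2 ends with normalized overlap at least $e^{-o(J)}$ in absolute value, w.h.p.

**Phase 3 (fresh data).** Take $J$ more steps, each on $J^2d$ fresh samples. Replace the current unit vector $w$ by the batch average of $\psi(y_s)\langle w,x_s\rangle x_s$, and normalize. The cost is $J^3d=o(d\log d/\Psi^2)$.

If $\mu=\langle w,\theta\rangle$, the average has mean $\kappa\mu\theta$. Its error, including gradient noise, has expected squared norm $O(J^{-2})$ and variance $O(1/d)$ along $\theta$. By Markov's inequality, w.h.p. at every step the error has norm at most $J^{-1/4}$ and $\theta$-component at most $d^{-1/3}$. Therefore
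$$|\mu_{\rm new}|\ge(1-o(1))\,\frac{\kappa|\mu|}{\kappa|\mu|+J^{-1/4}}.$$
The overlap at least doubles while $\kappa|\mu|\le J^{-1/8}$, so it passes that value within $o(J)$ steps. From the next step onward it is $1-o(1)$.

The total compute is $(1+O(\eta)+o(1))\,d\log d/\Lambda^2$. Taking $\eta$ small proves (a). ∎
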